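# A Tight Worst-Case Relation between BDD Size and Coefficient Size for Pseudo-Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reduced Ordered Binary Decision Diagram (ROBDD) of a Pseudo-Boolean constraint does not depend on the size of the coefficients. Coefficient decomposition, which avoids exponential ROBDDs, does. We determine how much of this dependence can be removed by first rewriting the constraint.

Let a constraint depend on $n$ variables and have a ROBDD with $m$ nodes, and put $w=\min\{m/n,\,n\}$. We first prove that it has an equivalent form whose coefficients have at most $\frac n2\log w+O(n)$ bits. We then show, for every $m\ge n$, that $\frac n2\log w-O(n)$ bits can be necessary for all coefficients at once. In particular, the extremal magnitude $n^{n/2}2^{-O(n)}$ already occurs with $n^2$ nodes.

Finally, when $w$ exceeds an absolute constant, we prove that the decomposed ROBDD has worst-case size $\Theta(n^3\log w)$ after the best rewriting and under the best ordering. For the arc-consistent encoding of Abío et al., with its $n$ diagrams built separately, the size is $\Theta(n^4\log w)$. Thus decomposition can turn a linear ROBDD into a cubic one, whichever equivalent coefficients are used.

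## 1. Introduction

A Pseudo-Boolean constraint (PB constraint) is an inequality $a_1x_1+\cdots+a_nx_n\le K$ over 0/1 variables, with positive integer coefficients. Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell, and Mayer-Eichberger (2012) study two ways of translating it into SAT. The first encodes its ROBDD, which may be exponentially large. The second splits the coefficients into powers of two. This gives $O(n^2\log a_{max})$ nodes, or $O(n^3\log a_{max})$ if generalized arc-consistency (GAC) is required, where $a_{max}$ is the largest coefficient.

Their main argument for ROBDDs is that equivalent constraints receive the same diagram, however large their coefficients. In their example, though, the large coefficients can be replaced by 3, 2 and 4. One may therefore hope that a small ROBDD always comes with small equivalent coefficients, so that rewriting would give the second method the advantages of the first.

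**Example 1.** *The constraint $8x_1+4x_2+2x_3+x_4\le10$ has a ROBDD with one node per variable, and it can be rewritten as $3x_1+2x_2+x_3+x_4\le4$. In general, comparing an $n$-bit number with $1010\ldots10$ takes $n$ nodes, and the smallest coefficients grow like the Fibonacci numbers. Hence $\Theta(n)$ bits are already needed for the smallest diagrams.*

At the other end, $\frac n2\log n+O(n)$ bits suffice for every constraint (Muroga, Toda, & Takasu, 1961), and this is optimal up to the linear term (Håstad, 1994; Alon & Vũ, 1997). We show how the ROBDD size interpolates between the two.

Let $W(n,m)$ be the least number such that every constraint that depends on $n$ variables, and has a ROBDD with at most $m$ nodes, has an equivalent form with $a_{max}\le W(n,m)$. Our main result is that, for all $m\ge n$,

$$W(n,m)=\Theta\big(\min\{m/n,\ n\}\big)^{n/2}.$$

**Contributions and organization:**

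- Section 3: The upper bound on $W(n,m)$. It improves the classical one whenever $m=o(n^2)$, and it also holds for unordered read-once BDDs.
- Section 4: The matching lower bound, which applies to every coefficient of every equivalent constraint.
- Section 5: Tight worst-case bounds for both decomposition-based encodings of Abío et al., when coefficients and orderings are chosen optimally and $\min\{m/n,n\}$ exceeds a constant.
- Section 6: A comparison with earlier work.

## 2. Preliminaries

Two constraints are *equivalent* if they have the same solutions. The *slack* of a solution $x$ is $K-a\cdot x$. We also write constraints with rational coefficients, which are to be multiplied by a common denominator. Logarithms are binary, and all constants in asymptotic notation are absolute.

We use ROBDDs as in Bryant (1986). The *size* of a BDD is its number of non-terminal nodes, and its *width* is the largest number of nodes testing the same variable. A BDD is *read-once* if no path tests a variable twice. Reducing an ordered BDD, or fixing some of its variables, never increases the number of nodes testing a given variable. Under any ordering, the ROBDD of $x_1+\cdots+x_{k+k'}\le k$ has $(k+1)k'$ nodes: one for each $0\le i\le k$ and $0\le j<k'$, reached after $i$ ones and $j$ zeros.

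The *coefficient decomposition* $\tilde C$ of a constraint $C$ replaces each term $a_ix_i$ by the sum of the terms $2^jx_{j,i}$, over all $j$ such that bit $j$ of $a_i$ is 1. The $x_{j,i}$ are distinct variables when the ROBDD is built. With increasing $j$ as the ordering, this ROBDD has $O(n^2\log(2a_{max}))$ nodes (Abío et al., 2012, Corollary 15). The GAC encoding of that paper builds the ROBDDs of $\tilde C_1,\ldots,\tilde C_n$, where $C_i$ is $C$ with $x_i$ set to true.

## 3. From Small ROBDDs to Small Coefficients

The classical bound applies Hadamard's inequality to a matrix of tight assignments. We apply it to a sparser matrix, whose rows are pieces of paths in the BDD.

### 3.1 Thinning a Diagram

Consider a directed acyclic graph that is a union of paths from a node $r$ to a node $t\neq r$. Its edges are labeled with vectors, and the label of a path is the sum of the labels of its edges. The *hull* of the graph is the affine hull of the labels of its $r$–$t$ paths. A *segment* is a directed path whose interior nodes have one incoming and one outgoing edge in the graph.

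**Lemma 2.** *If the hull of such a graph $G$ has dimension $d$, then some union $G'$ of $r$–$t$ paths of $G$ has the same hull and splits into at most $3d+1$ edge-disjoint segments.*

*Proof.* Start with a single path as $G'$. Suppose that the hull of $G'$ is still too small, and let $U$ be its direction space. For a node $\nu$ of $G'$, all paths of $G'$ from $\nu$ to $t$ have the same label modulo $U$. Call it $\rho(\nu)$.

Take an $r$–$t$ path of $G$ whose label lies outside the hull of $G'$, and cut it at every node that belongs to $G'$. If every piece, from $\nu$ to $\nu'$ say, had label $\rho(\nu)-\rho(\nu')$ modulo $U$, the whole label would lie in the hull. So some piece does not. This piece is not an edge of $G'$, and its interior nodes are outside $G'$.

Adding it to $G'$ increases the dimension of the hull. It forms one new segment, and its endpoints split at most two old ones. The process ends after at most $d$ steps. □

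### 3.2 The Upper Bound

**Theorem 3.** *Let a PB constraint depend on all its $n$ variables. Suppose it is represented by a read-once BDD of size $m$, with $w_i$ nodes testing $x_i$. Then it has an equivalent form with*

$$a_{max}\ \le\ 16^n\prod_{i=1}^n\sqrt{\min\{w_i,2n\}}\ \le\ \big(256\min\{m/n,\,2n\}\big)^{n/2}.$$

*Proof.* Let $Q$ be the polyhedron of real pairs $(a,K)$ with $a\cdot x\le K$ for all solutions $x$ and $a\cdot x\ge K+1$ for all non-solutions. It is nonempty and contains no line, so it has a vertex $(a,K)$. Every variable can turn some solution into a non-solution, so $a_i\ge1$ for all $i$.

Call an assignment *tight* if its inequality holds with equality. The vertex is the only solution of these equalities. There are both tight solutions and tight non-solutions, since otherwise $(0,-1)$ or $(0,0)$ would satisfy all the equalities.

*Tight paths.* For paths to the terminal 0, label the true edge of every $x_i$-node with the $i$-th unit vector. For paths to the terminal 1, give that label to the false edge instead. The other edges have label zero.

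A path from the root to 0 with label $\ell$ is followed by the assignment $\ell$, so $a\cdot\ell\ge K+1$. A path to 1 is followed by $\mathbf 1-\ell$, so $a\cdot\ell\ge a\cdot\mathbf 1-K$. Since $a>0$, the tight assignments are exactly those obtained in this way from paths attaining equality.

Let $G_b$ be the union of the paths to the terminal $b$ that attain equality. These are the shortest paths for the edge lengths $a\cdot\ell$. Hence every path of $G_b$ from the root to $b$ attains equality, and the hull of $G_b$ has dimension at most $n-1$. Lemma 2 gives a subgraph $G_b'$ with at most $3n-2$ segments.

*A sparse system.* Take as unknowns the $a_i$, and a number $\pi_b(\nu)$ for each non-terminal endpoint $\nu$ of a segment of $G_b'$. Put $\pi_b=0$ at the terminal. For each segment of $G'_b$ from $\nu$ to $\nu'$ with label $\ell$, write

$$\pi_b(\nu)-\pi_b(\nu')-a\cdot\ell=0.$$

With $r$ the root, add the equation

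$$\pi_0(r)+\pi_1(r)-a\cdot\mathbf 1=1.$$

The vertex, together with the distances to the terminals, solves this system. Conversely, take any solution and put $K=\pi_0(r)-1$. Summing along segments gives the equalities of all paths of $G_0'$ and $G_1'$. The hulls were preserved, so all tight equalities follow. Thus $a$ is determined, and then so are the $\pi_b(\nu)$.

*Determinants.* Choose a nonsingular square subsystem in all the unknowns, and let $d$ be the absolute value of its determinant. Then $(da,dK)$ is integral and gives an equivalent constraint. By Cramer's rule, $da_i$ is the absolute value of the determinant in which column $i$ is replaced by the right-hand side, a vector of norm at most 1.

There are fewer than $6n$ equations, and all entries are $0$ or $\pm1$ because the BDD is read-once. The column of $a_i$ has at most $\min\{2w_i+1,6n\}\le3\min\{w_i,2n\}$ nonzero entries. The columns of the $\pi_b(\nu)$ have at most $12n$ nonzero entries together. Since $\sqrt k\le3^{k/6}$ for every integer $k\ge1$, the product of their norms is at most $9^n$.

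Hadamard's inequality and $9\sqrt3<16$ give the first bound. The second follows from the inequality of arithmetic and geometric means. □

## 4. Small ROBDDs that Force Large Coefficients

This section proves the converse of Theorem 3.

**Theorem 4.** *There is a constant $c>0$ with the following property. For all integers $1\le w\le n$, some PB constraint depends on $n$ variables, has a ROBDD of width at most $w$, and has all its coefficients at least $(cw)^{n/2}$ in every equivalent form.*

Taking $w=\lfloor\min\{m/n,n\}\rfloor$ gives the lower bound on $W(n,m)$. We first build 0/1 linear systems whose solutions grow quickly. We then make a single constraint impose sign conditions from such a system on the coefficients of all its equivalent forms.

### 4.1 Linear Systems that Multiply

For $s\ge2$, put $q=2^s-1$ and $\mu=2^{s-2}$. Let $A$ be the $q\times q$ matrix of inner products modulo 2 of the nonzero vectors of $\mathbb F_2^s$, regarded as a real 0/1 matrix. Every row has $2\mu$ ones, and any two rows share $\mu$ of them. Hence $A^2=\mu(I+J)$, where $J$ is the all-ones matrix.

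**Definition 5.** *A* block *of level $s$ has as unknowns the entries of two $q\times q$ matrices $U$ and $V$. Its* slots *are the $U_{ij}$ with $i,j<q$, listed row by row. Its equations are:*

1. *$V_{ij}+(AUA)_{ij}=0$ for all $i,j$.*
2. *All row sums of $U$, and its first $q-1$ column sums, are zero.*
3. *$U_{i'j'}+(AVA)_{ij}=0$ whenever slot $U_{i'j'}$ immediately follows slot $U_{ij}$.*

All coefficients are 0 or 1. There are $2q^2-1$ equations, of which $q^2-2q$ are of type 3.

**Lemma 6.** *For any values of the slots, the equations of types 1 and 2 have a unique solution. On it, an equation of type 3 reads $U_{i'j'}=\mu^2U_{ij}$.*

*Proof.* Type 2 determines the last row and column of $U$ and gives $JU=UJ=0$. Type 1 determines $V$. Then $AVA=-\mu^2(I+J)U(I+J)=-\mu^2U$. □

### 4.2 Frames

**Definition 7.** *A* frame *has Boolean variables of two kinds:* bits *$z_0,\ldots,z_D$ and* switches. *Each switch $y$ is* left *or* right *and has a 0/1* pattern *$P_y$ on the positions $0,\ldots,D-1$. It is* blank *if $P_y=0$.*

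*The switches are partitioned into* classes. *Each class has a* window, *a nonempty interval of $\{0,\ldots,D\}$ that contains $t$ and $t+1$ whenever one of its patterns has a 1 at $t$. The* load *of the frame is the maximum, over all positions, of the sum of the squared sizes of the classes whose windows contain that position.*

Number the classes $1,2,\ldots$ in order of the starts of their windows. A switch of class $i$ has tag $i$ if it is left and $-i$ if it is right. For an assignment $u$ to the frame, define

$$L(u)=M^2\Big(\sum_y y-2\Big)+M\sum_y \mathrm{tag}(y)\,y+\sum_t2^t\Big(z_t-\sum_yP_y(t)\,y\Big),$$

with $P_y(D)=0$. The integer $M$ is so large that all coefficients are positive and the first nonzero summand of the three decides the sign.

Call $u$ a *tie* if $L(u)=0$. In a tie exactly two switches are true, a left one $y$ and a right one $y'$ of the same class. The bits then spell the sum of $P_y$ and $P_{y'}$, read as binary numbers. We denote this tie by $\langle y,y'\rangle$.

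**Lemma 8.** *Color the ties with $\kappa$ colors. The function that returns the sign of $L(u)$, or the color of $u$ if it is a tie, has an ordered decision diagram of width $O(\mathrm{load}+\kappa)$.*

*Proof.* Read the bits from $z_0$ upwards. Insert the classes in order, each just before the first position of its window. The diagram remembers:

- The number of true switches, up to three, and the side of the last one. If exactly two are true and their tags do not cancel, this side gives the sign of the tag sum.
- While a class is being read, which of its switches are true, as long as there are at most two.
- A pair of true switches whose tags cancel, until the end of their window, and afterwards only the color of their tie.
- Whether the bits read so far form a number below, equal to, or above the corresponding part of the pair's pattern sum. This sum is zero outside the window, so the pair is needed only inside it.

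This gives $O(\mathrm{load}+\kappa)$ states per variable. □

A *square* consists of four switches of one class: a left $y$ and a right $y'$, neither blank, and a blank left $o$ and blank right $o'$. We require that $P_y\vee P_{y'}$ has no two adjacent ones. The *row* of the square is $R=P_y\wedge P_{y'}$, and its *corners* are

$$u_1=\langle y,y'\rangle,\quad u_2=\langle o,o'\rangle,\quad u_3=\langle y,o'\rangle,\quad u_4=\langle o,y'\rangle.$$

For a linear form $a$ on the frame, put $\Delta(a)_t=a_{z_{t+1}}-2a_{z_t}$.

**Example 9.** *Take the patterns $101$ and $100$, whose binary sum is $1001$. In $a(u_1)+a(u_2)-a(u_3)-a(u_4)$ all switches cancel. What remains is $(a_{z_3}+a_{z_0})-(a_{z_2}+a_{z_0})-a_{z_2}=\Delta(a)_2$, which records the single carry.*

**Lemma 10.**

1. *For every square and every linear form $a$,*
$$a(u_1)+a(u_2)-a(u_3)-a(u_4)=R\cdot\Delta(a).$$
2. *Let $\delta\in\mathbb Q^D$, let $\eta>0$ be rational, and give each class a sign $\pm1$. There is a rational linear form $E$ such that, on every square in a class of sign $\sigma$,*
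$$E(u_1)=R\cdot\delta-4\eta\sigma,\qquad E(u_2)=2\eta\sigma,\qquad E(u_3)=E(u_4)=-\eta\sigma.$$

*Proof.*

1. The switches cancel. When the patterns are added, each common 1 at a position $t$ replaces two copies of $z_t$ by one copy of $z_{t+1}$. No carry travels further, because both patterns are 0 at $t+1$.
2. Choose $\varepsilon_0,\ldots,\varepsilon_D$ with $\varepsilon_{t+1}-2\varepsilon_t=\delta_t$. In a class of sign $\sigma$, put $\pi_y=\eta\sigma$ for blank switches and $\pi_y=-2\eta\sigma$ for the others. Let
$$E=\sum_t\varepsilon_t\Big(z_t-\sum_yP_y(t)y\Big)+\sum_y\pi_yy.$$
The first sum vanishes at $u_2,u_3,u_4$, which gives these three values. Part 1 gives $E(u_1)$. □

In particular, if $R\cdot\delta=5\eta\sigma$, then $E$ has signs $\sigma,\sigma,-\sigma,-\sigma$ on the four corners.

### 4.3 Proof of Theorem 4

If $w$ is bounded by a constant, the clause $x_1+\cdots+x_n\le n-1$ works for small enough $c$. So assume that $w$ is large.

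*The system.* Take a sequence of blocks, grouped into consecutive pairs of equal level, with all levels at most some $s^*$. The levels are chosen at the end. A pair occupies $4q^2$ consecutive positions, with the first block on the even offsets and the second on the odd ones. Each block lists $U$ row by row, and then $V$.

Give each block one more row, its *entry row*. For the first block this is its first slot, and we call this row $R_1$. For any other block it is the sum of its first slot and the last slot of the preceding block. These two positions are never adjacent.

We now have $D$ unknowns and $D$ rows $R_1,\ldots,R_D$. By Lemma 6, setting $R_1$ to 1 and the other rows to 0 gives a unique solution, so the rows are a basis. In this solution the last slot of the last block has absolute value

$$\Gamma=\prod_{\text{blocks}}\mu^{2(q^2-2q)}.$$

Let $R_0$ be the unit vector of that slot, and write $R_0=\sum_{i\ge1}c_iR_i$. Then $|c_1|=\Gamma$. Choose signs $\sigma_i=\pm1$ with $\sigma_ic_i\ge0$.

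*The frame.* Giving every row its own switches would use too many variables. However, the $2q^2$ rows of a block are conjunctions of only $O(q)$ patterns. A row of type 1 has coefficient $A_{ik}A_{lj}$ at $U_{kl}$ and $[k=i][l=j]$ at $V_{kl}$. So it is the conjunction of a left pattern depending only on $i$ and a right pattern depending only on $j$. The same holds for the rows $U_{i,j+1}+(AVA)_{ij}$ of type 3.

There remain $2q-1$ rows of type 2, $q-2$ rows of type 3, the entry row, and possibly $R_0$. Each of these serves as its own left and right pattern. In all, a block needs fewer than $5q$ patterns on each side.

Give the block two classes, of signs $+1$ and $-1$. Each has these patterns, padded with blanks to $5q$ left and $5q$ right switches. Every row of the block is then the row of a square in both classes. The windows extend from the preceding pair to one position beyond the block's own pair, so the load is $O(4^{s^*})$.

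*The constraint.* Choose $\delta$ with $R_i\cdot\delta=5\sigma_i$ for $i\ge1$, and take $E$ from Lemma 10 with $\eta=1$. Scale $E$ by a positive rational so that $|E|<1/2$ on all ties. Add variables $f,v_1,\ldots,v_p$ with $p\ge2$, and consider

$$\Lambda L(u)+E(u)+\big(p-\tfrac12\big)f+v_1+\cdots+v_p\ \le\ p-\tfrac12.$$

Here $\Lambda$ is so large that all coefficients are positive and the sign of $L(u)$ decides the constraint unless $u$ is a tie. At a tie:

- if $f=0$, the constraint says that some $v_j$ is false;
- if $f=1$, it says that all $v_j$ are false and $E(u)\le0$.

By Lemma 8 with two colors, it has a ROBDD of width $O(4^{s^*})$.

*Equivalent forms.* Let $a$ be the coefficient vector of any equivalent integer inequality. For $i\ge1$, take the square of $R_i$ in the class of sign $\sigma_i$, and extend its corners by $f=1$ and $v=0$. If $\sigma_i=1$, the first two corners are non-solutions and the last two are solutions. If $\sigma_i=-1$, the roles are exchanged. Lemma 10 gives $\sigma_iR_i\cdot\Delta(a)\ge2$, and therefore

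$$R_0\cdot\Delta(a)\ \ge\ 2\sum_i|c_i|\ \ge\ 2\Gamma.$$

So two corners $u^+,u^-$ of a square with row $R_0$ satisfy $a(u^+)-a(u^-)\ge\Gamma$. Write assignments as $(u,f,v)$, and let $e_j$ be the $j$-th unit vector.

- The assignment $(u^+,0,\mathbf 1-e_j)$ is a solution and $(u^-,0,\mathbf 1)$ is not. Hence $a_{v_j}>\Gamma$.
- For a tie $u$ with $E(u)>0$, the assignment $(u,0,e_1)$ is a solution and $(u,1,0)$ is not. Hence $a_f>a_{v_1}$.
- Let $x$ be a variable of the frame, and flip it in a tie $u$ to obtain $u'$. If $x$ was false, then $(u,0,e_1)$ is a solution and $(u',0,0)$ is not. If $x$ was true, then $(u',1,e_1+e_2)$ is a solution and $(u,1,e_2)$ is not. In both cases $a_x>a_{v_1}$.

Every coefficient thus exceeds $\Gamma$. In particular, the constraint depends on all its variables.

*The levels.* A pair of level $s$ uses $k_s=4q^2+40q$ variables. Since $s\le q$, its contribution to $\log\Gamma$ is

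$$4(q^2-2q)(s-2)\ \ge\ k_s(s-14).$$

Choose $s^*=\frac12\log w-O(1)$ so that the width is at most $w$ and $k_{s^*}\le n-4$. For $s=s^*,s^*-1,\ldots,2$, add as many pairs of level $s$ as still fit into $n-4$ variables. The remaining variables are $z_D$, $f$ and the $v_j$, and we assign them level 1.

At most $k_s+4$ variables have level below $s$. The levels of all variables therefore add up to at least $ns^*-\sum_{s=2}^{s^*}(k_s+4)=ns^*-O(n)$. It follows that $\log\Gamma\ge\frac n2\log w-O(n)$. □

## 5. The Cost of Coefficient Decomposition

Theorem 4 shows how far rewriting can reduce $\log a_{max}$. This alone does not make the decomposed ROBDD large, because long coefficients may have few nonzero bits. We now give constraints for which it is large in every equivalent form.

**Theorem 11.** *There is a constant $w_0\ge2$ such that, for all integers $w_0\le w\le n$, some PB constraint depends on $n$ variables, has a ROBDD of width at most $w$, and has the following property. For every equivalent constraint $C$ and all variable orderings:*

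1. *the ROBDD of $\tilde C$ has size $\Omega(n^3\log w)$;*
2. *the sizes of the ROBDDs of $\tilde C_1,\ldots,\tilde C_n$ add up to $\Omega(n^4\log w)$.*

We will force the ratios between some groups of coefficients, to a precision of $\Theta(n\log w)$ bits. The ratios are chosen so that no common scale makes the binary expansions sparse.

### 5.1 Prescribing Ratios

**Lemma 12.** *Let $s\ge3$, $\ell\ge1$ and $k=\ell(q^2-2q)$. For every integer $\rho$ with $|\rho|<\mu^{2k}$, there is a homogeneous 0/1 linear system in an unknown $\lambda$ and some private unknowns such that:*

1. *there are as many equations as private unknowns, and they determine the private unknowns uniquely from any $\lambda$;*
2. *one private unknown, the* output, *equals $\rho\lambda$;*
3. *the equations and private unknowns form $\ell$ stages of size $O(q^2)$, each involving only its own unknowns and those of the preceding stage, or $\lambda$ for the first stage.*

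*Proof.* An equation $\xi+\xi'=0$ negates an unknown, and two such equations copy it. Each stage holds a block of level $s$, a copy of $\lambda$, and $\mu^2$ copies of $-\lambda$. Its first slot is 0 in the first stage, and otherwise a copy of the preceding last slot.

Adding $d<\mu^2$ of the copies of $-\lambda$ to an equation of type 3 turns it into $U_{i'j'}=\mu^2U_{ij}+d\lambda$. There are $k$ such equations. Using the base-$\mu^2$ digits of $|\rho|$, most significant first, makes the last slot $|\rho|\lambda$. Negate it if $\rho<0$. □

**Lemma 13.** *Let $r=100$ and $B>2r$, and let $T_1,\ldots,T_{2r}$ be nonnegative integers with $T_g+8^{B+1}\le8^{2B}$. There are integers $\theta_g\in[T_g,T_g+8^{B+1})$ such that, for every $\lambda\ge1$, at least $B/2$ positions $j$ satisfy both of the following:*

- *$2^j>\lambda$;*
- *for some $g\le r<g'$, every integer within distance $\lambda$ of $\theta_g\lambda$ or of $\theta_{g'}\lambda$ has bit $j$ equal to 1.*

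*Proof.* Choose the $\theta_g$ independently and uniformly. Fix a multiple $\xi\in[1,2)$ of $8^{-2B}$. On the range of $\theta_g$, the map $\theta\mapsto\lfloor\theta\xi\rfloor$ is injective, and its values differ by less than $2\cdot8^{B+1}$. So it takes each residue modulo $8^{B+1}$ at most twice. Any event concerning the last $B+1$ octal digits of the numbers $\lfloor\theta_g\xi\rfloor$ is therefore at most $2^{2r}$ times as likely as for independent uniform digits.

Call $l\in\{1,\ldots,B\}$ *good* if octal digit $l$ equals 5 for some $g\le r$ and for some $g'>r$. With uniform digits, the positions fail to be good independently, each with probability at most $2(7/8)^r<2^{-16}$. There are $2^{6B}$ choices of $\xi$. So the probability that at least $B/2$ positions fail for some $\xi$ is at most

$$2^{6B}\cdot2^{2r}\cdot2^B\cdot2^{-8B}<1.$$

Fix $\theta_g$ for which this does not happen.

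Write $\lambda=2^h\xi'$ with $h$ an integer and $\xi'\in[1,2)$, and round $\xi'$ down to a multiple $\xi$ of $8^{-2B}$. If $|a-\theta_g\lambda|\le\lambda$, then $|a/2^h-\lfloor\theta_g\xi\rfloor|<4$. Hence a digit 5 at position $l\ge1$ of $\lfloor\theta_g\xi\rfloor$ forces digit $l$ of $a/2^h$ to be 4, 5 or 6. Every good $l$ thus gives a suitable position $j=h+3l+2$. □

### 5.2 Proof of Theorem 11

*Parameters.* Choose $s\ge3$ with $q^2=\Theta(w)$, and $\ell\ge1$ with $\ell q^2=\Theta(n)$. Take the implied constants so small that the construction below has width at most $w$ and its frame has at most $n/2$ variables. This is possible if $w_0$ is large.

With $k$ as in Lemma 12, let $B$ be the largest integer with $8^{2B}<\mu^{2k}$. Then $B=\Theta(n\log w)$. Put $r=100$, $p=\lfloor n/(4r)\rfloor$ and $T_g=8^{B+1}(8p)^g$. For large $w_0$, Lemma 13 applies. The resulting numbers satisfy

$$\theta_g>2+p\sum_{g'<g}\theta_{g'}.\tag{1}$$

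Take $2r$ *groups* of $p$ variables each. Let $v^*$ set the groups $g\le r$ to false and the others to true. Put $\omega_g=1$ for $g\le r$ and $\omega_g=-1$ otherwise. Thus flipping a variable of group $g$ in $v^*$ changes the number of true variables by $\omega_g$.

*The frame.* For each $g$ and each $\sigma=\pm1$, take the system of Lemma 12 with multiplier $\rho_{g,\sigma}=\sigma-\omega_g\theta_g$, and call its output $\phi_{g,\sigma}$. These $4r$ systems share only $\lambda$. Place all unknowns on even positions: first $\lambda$, then the systems one after another, stage by stage.

The form $\sigma(\rho_{g,\sigma}\lambda-\phi_{g,\sigma})$ vanishes on the solutions of its system. So it is a combination $\sum c_iR_i$ of the rows of that system. Give each $R_i$ a sign $\sigma_i$ with $\sigma_ic_i\ge0$. Also add a *test row* of sign $\sigma$, namely the unit vector of $\phi_{g,\sigma}$.

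Each row $R$ gets its own class, with the sign of $R$ and the smallest possible window. The class is a single square, with $R$ as both nonblank patterns. Since $r$ is constant, part 3 of Lemma 12 shows that the load is $O(q^2)$.

*The constraint.* Choose $\delta$ with value 1 at $\lambda$ and with $R_i\cdot\delta=5\eta\sigma_i$ for all rows other than test rows. This is possible by part 1 of Lemma 12. Take $E$ from Lemma 10. As $\eta\to0$, the value of $\delta$ at $\phi_{g,\sigma}$ tends to $\rho_{g,\sigma}$. So for small $\eta$:

- at the first corner of the test $(g,\sigma)$, the number $E+\omega_g\theta_g$ is within $1/2$ of $\sigma$;
- at every other tie, $0<|E|<1$.

Let $N_g(v)$ count the true variables of group $g$. With $\Lambda$ large as before, the constraint is

$$\Lambda L(u)+E(u)+\sum_g\theta_g\big(N_g(v)-N_g(v^*)\big)\ \le\ 0.$$

To reach exactly $n$ variables, add variables whose coefficients are so large that they must be false. They cost one node each, and they are false in all assignments below.

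By (1), at a tie the constraint compares the counts $N_g$ lexicographically with targets in $\{0,1,p-1,p\}$. Only $O(r)$ such functions occur, and each has constant width. Coloring each tie by its function, Lemma 8 gives width $O(q^2)$.

The constraint depends on every variable. Indeed, flipping a frame variable in a tie makes the function on the groups constant, and at the ties with $|E|<1$ it is not. Among these ties both signs of $E$ occur, so every group variable matters at $v^*$ for one of them.

*Equivalent forms.* Let $C$ be an equivalent constraint with coefficient vector $a$. From now on, $\lambda$ and $\phi_{g,\sigma}$ denote the corresponding entries of the integer vector $\Delta(a)$.

Extending the corners of the square of $R_i$ by $v^*$ gives $\sigma_iR_i\cdot\Delta(a)>0$, as in Section 4.3. Hence $\sigma\phi_{g,\sigma}\le\sigma\rho_{g,\sigma}\lambda$.

Now take the test $(g,\sigma)$ and a variable $x$ of group $g$. Extend the first corner by $v^*$ with $x$ flipped, and the other corners by $v^*$. On these four assignments, the left-hand side of our constraint has signs $\sigma,\sigma,-\sigma,-\sigma$. Therefore

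$$0\ <\ \sigma(\phi_{g,\sigma}+\omega_ga_x)\ \le\ \lambda+\sigma\omega_g(a_x-\theta_g\lambda).\tag{2}$$

Using both values of $\sigma$, we obtain $\lambda\ge1$ and

$$|a_x-\theta_g\lambda|<\lambda\qquad\text{for every $x$ in group $g$.}\tag{3}$$

By (3), the middle term of (2) is less than $2\lambda$. For $\sigma=1$, this term is the sum of the values of $a$ on two non-solutions minus its values on two solutions, and both solutions extend $v^*$. So $C$ has a solution $x^*$ that extends $v^*$ and has slack less than $\lambda$.

*Counting nodes.* Take one of the positions $j$ of Lemma 13, with its groups $g\le r<g'$. By (3), all $2p$ coefficients of these groups have bit $j$ set. In $\tilde C$, leave the corresponding $2p$ variables free, and fix all others according to $x^*$.

Exactly $p$ of the free variables are true according to $x^*$, and the slack is less than $2^j$. The remaining constraint therefore says that at most $p$ of them are true. So, under any ordering, at least $p^2$ nodes of the ROBDD of $\tilde C$ test these variables. Different positions $j$ concern different variables, and the size is at least $Bp^2/2=\Omega(n^3\log w)$.

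Finally, let $x_i$ be one of the $rp=\Omega(n)$ group variables that are true in $v^*$. The same argument applies to $C_i$. The remaining constraint is either the one above or "at most $p-1$ of $2p-1$", which has $p^2$ nodes. Summing over these $i$ proves part 2. □

Theorem 3 and the bound recalled in Section 2 give the matching upper bounds.

**Corollary 14.** *Let $w=\min\{m/n,n\}$ exceed a sufficiently large constant. Consider the constraints that depend on $n$ variables and have a ROBDD of size at most $m$. If the equivalent form and the orderings are chosen optimally, the worst-case size of the decomposed ROBDD is $\Theta(n^3\log w)$. The worst-case total size of the $n$ separate ROBDDs of the GAC encoding is $\Theta(n^4\log w)$.*

With no restriction on $m$, the two sizes are $\Theta(n^3\log n)$ and $\Theta(n^4\log n)$. For every fixed $\epsilon>0$, both are attained by constraints whose ordinary ROBDD has at most $n^{1+\epsilon}$ nodes.

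## 6. Related Work

The closest results are the classical bounds on the weights of threshold functions. Muroga et al. (1961) obtained the upper bound $n^{n/2}2^{O(n)}$ from a vertex of the weight polyhedron, and Theorem 3 starts in the same way. Håstad (1994) proved the lower bound $n^{n/2}2^{-O(n)}$ for $n$ a power of two, and Alon and Vũ (1997) extended it to all $n$. Both constructions rest on Hadamard matrices, and the matrix $A$ of Section 4.1 is the standard Hadamard design. Choosing signs according to a row of an inverse matrix is the device of Alon and Vũ.

Those results have better constants in the factor $2^{O(n)}$, but they do not involve the BDD size. To our knowledge, neither bound on $W(n,m)$ was known, nor that the extremal magnitude is compatible with quadratic ROBDDs.

Recovering coefficients from another representation by linear programming is well established. Peled and Simeone (1985) start from a monotone DNF, and Bolus (2012) from an ordered BDD. The distances $\pi_b$ of Section 3.2 play the role of the interval endpoints of Abío et al. (2012, Proposition 7); see also Behle (2008).

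In the other direction, Hosaka, Takenaga, and Yajima (1994) gave constraints whose ROBDDs are exponential under every ordering. Takenaga, Nouzoe, and Yajima (1997) improved the exponent, and de Colnet (2020) obtained an exponential bound for DNNFs. These results show how much coefficient decomposition can gain. Theorem 11 shows how much it can lose.

Theorem 11 concerns binary coefficient decomposition as defined in Section 2, and is not a lower bound for arbitrary SAT encodings. For example, Manthey, Philipp, and Steinke (2014) obtain GAC with $O(n^2\log^2n\log a_{max})$ clauses by a method that does not use BDDs.

## 7. Conclusions and Future Work

A ROBDD with $m$ nodes guarantees equivalent coefficients of about $\frac n2\log\min\{m/n,n\}$ bits, and in the worst case no fewer. The guarantee improves on the general one only below $m=n^2$. We have also found the worst-case cost of coefficient decomposition after optimal rewriting, which can be cubic even when the ordinary ROBDD is linear.

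The results are asymptotic, and the constants in Section 5 are far too large to say anything about benchmark instances. It remains open to determine the linear term in $\log W(n,m)$, and to decide how much of the extra factor $n$ in Corollary 14 can be saved by sharing nodes among the $n$ diagrams.
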